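# WHEN RECOVERY CANNOT BE CERTIFIED: HARDNESS OF PROTECTING DECISION INFORMATION IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint training of an encoder and a predictor can starve the features that a planner needs. For one decision mode and one fitted nuisance mode, a recent analysis determines exactly how strong an intervention must be to reverse this loss. How far can that result be extended? We work in the same diagonal population model, keep all nuisance predictors fitted, and allow many modes. Applying the two-mode boundary to each decision mode separately still gives a strength that suffices to recover the total decision share. We prove that, in the worst case, no polynomial-time method improves on this certificate unless P = NP. For every $\varepsilon>0$, it is NP-hard to distinguish states that one scalar schedule recovers with an $\varepsilon$ fraction of the certified strength from states that no weaker score intervention recovers. The hard instances have exponentially small initial shares and an exponentially large ratio of predictor speed to selection speed. We also give a four-mode example in which unprotected training recovers, while constant protection destroys the decision share over almost the whole range of strengths below the trivial sufficient bound.

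## 1 INTRODUCTION

A feature with little weight in a world model's latent gives its predictor little to learn from. The resulting error lowers its weight further. *When Prediction Chooses the Representation* (Anonymous, 2027), which we call the source paper, models this loop and asks whether a bounded bonus for the decision feature can break it.

With one decision mode and one fitted nuisance mode, its answer is complete. Let $r$ be the ratio of their shares, $y$ the decision predictor's squared error, and $c$ the ratio of predictor to encoder learning rates. Let $b>0$ be the advantage that the decision mode would have with a fitted predictor and the full bonus. For $y>b$, recovery is possible exactly when

$$c\log(1+r)>y-b-b\log(y/b). \tag{1}$$

The test is easy to evaluate, and constant full-strength protection succeeds whenever anything does.

We show that both properties fail with more modes, the first assuming P ≠ NP. Protection can let a mediocre decision mode learn early, after which it starves a better one. Such events can be chained: a mode that learns starves a second, which leaves room for a third. These chains can evaluate a Boolean formula whose input is the protection schedule.

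**Contributions.**

- **A certificate for any number of modes.** With fitted nuisance predictors, Eq. (1) applied to any one decision mode remains sufficient for recovery of the total decision share.
- **A matching lower bound.** It is NP-hard to tell whether the certified strength is exactly optimal or too large by an arbitrary constant factor. The lower bound allows a separate time-varying bonus for every mode.
- **Lock-in caused by protection.** In a four-mode example, unprotected training recovers. Keeping the decision share above a threshold with a common decision bonus instead requires nearly the trivial sufficient strength, on average, forever.

## 2 Related Work

**Encoder–predictor dynamics.** Tian et al. (2021) study coupled encoder and predictor flows, and Pezeshki et al. (2021) study starvation between features. Ren et al. (2026) show that when two modes share a latent coordinate, the first to occupy it can keep it. Lock-in through increasing returns goes back to Arthur (1989). The closest work is the source paper. We take its model, and our certificate uses its conserved quantity as a Lyapunov function. Its recovery and protection theorems concern two modes, and our results do not contradict them.

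**Hardness of steering a learner.** Near-optimal play against multiplicative weights is NP-hard (Assos et al., 2025). So is planning against replicator dynamics in rank-one games (Overman, 2026). Replicator dynamics with a general payoff matrix are Turing complete (Andrade et al., 2022). These constructions store the problem in a payoff matrix. The flow studied here has no such matrix: each mode carries three numbers, and modes interact only through normalization. We instead store the problem in the times at which modes get a chance to learn.

**Tools.** We reduce from planar monotone satisfiability (de Berg & Khosravi, 2012). Approximating logarithmic weights by piecewise-linear paths is familiar from diagonal networks (Pesme & Flammarion, 2023) and replicator dynamics (Hirota, 2026). Paes Leme et al. (2024) build NOR gates from autobidding dynamics. Our NOR rule on the directed grid is the win–loss recursion of percolation games (Holroyd et al., 2019).

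## 3 PROBLEM SETUP

There are $m$ modes, split into nonempty sets $D$ of decision modes and $N$ of nuisance modes. Mode $i$ has a share $s_i>0$, a fixed cost $\nu_i$, and a squared predictor error $y_i\ge0$. The shares sum to one. An *intervention* is a family of measurable, locally bounded bonuses $v_i(t)\ge0$. Choose the time unit so that $4\eta_E=1$, and put $c=\eta_P/\eta_E$. The source paper's flow (its Theorem 4.2), with bonuses, is

$$\dot s_i=-(\theta_i-\bar\theta)s_i,\qquad \dot y_i=-c\,s_iy_i,\qquad \theta_i=\nu_i+y_i-v_i,\qquad \bar\theta=\sum_js_j\theta_j. \tag{2}$$

An *instance* consists of $c$ and the numbers $\nu_i,y_i(0),s_i(0)$. For complexity statements these are rationals written in binary. **Throughout, nuisance predictors are fitted:** $y_i(0)=0$ for $i\in N$.

An intervention *recovers* if $S_D=\sum_{i\in D}s_i\to1$. Its *strength* is $\sup_{i,t}v_i(t)$. It is *directional* if it gives one common bonus $v(t)$ to all decision modes and none to nuisance modes. Adding the same function to every bonus leaves Eq. (2) unchanged. General interventions therefore cover the trajectories of all score-only regularizers and feedback rules whose bonuses have bounded spread.

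Let $U^\star$ be the infimal strength of a recovering intervention, and let $U^\star_{\rm dir}$ be the infimum over directional ones. With $\nu_N=\min_{i\in N}\nu_i$, the *trivial bound* is

$$\bar U=\Big(\min_{i\in D}\big(\nu_i+y_i(0)\big)-\nu_N\Big)_+ .$$

Any larger constant bonus lets some decision mode beat every nuisance mode without learning.

## 4 HOW PROTECTION SELECTS THE WRONG DECISION MODE

One half of the two-mode boundary holds in every dimension. For $b>0$, put $\Psi_b(y)=y-b-b\log(y/b)$ if $y\ge b$, and $\Psi_b(y)=0$ otherwise. Say that $U\ge0$ is *certified* if some $i\in D$ satisfies

$$b_i:=\nu_N-\nu_i+U>0,\qquad c\log\big(1+r_i(0)\big)>\Psi_{b_i}(y_i(0)),\qquad r_i=\frac{s_i}{1-s_i}. \tag{3}$$

Let $U_\Phi$ be the infimum of the certified strengths.

**Proposition 1** (Mode-by-mode certificate)**.** *If $U$ is certified, the constant directional intervention $v=U$ recovers. Consequently,*

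$$U^\star\le U^\star_{\rm dir}\le U_\Phi\le\bar U .$$

For two modes, the source paper's Theorem 4.3 gives $U^\star_{\rm dir}=U_\Phi$. Its proof relies on the fact that more protection never hurts. That fact is false with four modes.

**Theorem 4.1** (Protection-induced lock-in)**.** *Let $c>0$, $\tau\in(0,1/3]$ and $\varepsilon\in(0,1/2)$. There is an instance with two decision modes, two fitted nuisance modes, $S_D(0)>1/3$ and $\bar U>0$ such that:*

1. *Without intervention, $S_D\to1$.*
2. *Every directional intervention that keeps $S_D\ge\tau$ at all times satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^tv\ge(1-\varepsilon)\bar U.$$
3. *Every constant directional intervention with $\varepsilon\bar U\le v\le(1-\varepsilon)\bar U$ gives $S_D\to0$.*

**Remark (the price of a threshold).** Part 2 applies in particular to the source paper's minimal boundary correction, if that rule is used on the total share $S_D$. The correction preserves a mode that cannot beat the best nuisance. That mode then starves the only one that could. A correction that is smallest at each instant can thus have infinite total cost when recovery was free.

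## 5 Certifying Recovery Is NP-Hard

Theorem 4.1 rules out constant maximal protection as a universal strategy. The main theorem also rules out efficient tests that take all schedules into account.

**Theorem 5.1** (Worst-case optimality of the certificate)**.** *Fix a rational $c>0$. Given a Boolean formula and $\varepsilon\in\{1/2,1/3,\dots\}$, one can construct, in time polynomial in the formula size and $1/\varepsilon$, an instance with fitted nuisance predictors and $U_\Phi=\bar U>0$ such that:*

1. *If the formula is satisfiable, a piecewise-constant directional intervention of strength at most $\varepsilon U_\Phi$, which is eventually zero, gives $S_D\to1$.*
2. *If it is unsatisfiable, every intervention of strength less than $U_\Phi$ gives $S_D\to0$.*

*The number of modes does not depend on $\varepsilon$.*

**Corollary 5.2** (No efficient boundary)**.** *Deciding whether an instance can be recovered with a given strength is NP-hard. If P ≠ NP, the following also hold.*

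1. *No polynomial-time algorithm approximates $U^\star$ or $U^\star_{\rm dir}$ within a factor $m^C$, for any constant $C$.*
2. *For every $\varepsilon>0$, any polynomial-time algorithm that always outputs an upper bound on $U^\star$ outputs at least $U_\Phi$ on some instance with $U^\star_{\rm dir}\le\varepsilon U_\Phi$ and $U_\Phi>0$.*

**Remark (why the gap is tight).** In the unsatisfiable case, all four quantities in Proposition 1 are equal. The failure threshold in Theorem 5.1 therefore cannot be raised.

For fixed $c$, the scores in Theorem 5.1 are exponentially small. If $c$ is part of the input, directional protection has a constant absolute gap, even without a pointwise cap.

**Theorem 5.3** (Constant gap for directional protection)**.** *Fix $\varepsilon\in(0,1/3)$. Consider instances with $c$ part of the input, fitted nuisance predictors, $0\le\nu_i\le\nu_i+y_i(0)\le1$, and $U_\Phi=\bar U=1/3$. It is NP-hard to distinguish the following cases:*

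1. *Some directional intervention of strength at most $\varepsilon$ recovers.*
2. *Every directional intervention with $\limsup_{t\to\infty}t^{-1}\int_0^tv<1/3$ gives $S_D\to0$.*

**Remark (how starvation computes).** On a logarithmic scale, a mode that is not learning moves along a line. Fitted modes form a convex upper envelope. An unfitted mode comes close enough to this envelope to learn during only one short window. If it learns, its line steepens, and it briefly rises above the envelope after a fixed delay. It then starves the modes whose windows fall at two consecutive integer times. Each mode is therefore a NOR gate of at most two earlier modes. The schedule sets the inputs, and a violated clause starves the only decision mode that can beat the best nuisance.

**Remark (where the difficulty lies).** The hard instances have exponentially small initial shares, and $c$ is exponentially large relative to the scores. All numbers have polynomial bit length. Some initial suppression is necessary. Suppose a decision mode $i$ of least cost has $c\log(1+r_i(0))>y_i(0)$. Since $\Psi_b(y)\le y$, Proposition 1 gives $U^\star\le(\nu_i-\nu_N)_+$. Equality holds, because with any smaller strength the best nuisance outgrows every decision mode.

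## 6 Conclusion

The two-mode recovery boundary remains a valid sufficient condition with many modes. Unless P = NP, no efficient test is guaranteed to improve on it, even on states where it overstates the required strength by an arbitrary constant factor. The obstruction is competition among the protected modes, and four modes already suffice for protection to cause lock-in.

These are worst-case statements about the total decision share in the diagonal model. They leave open the complexity for typical initial states, for polynomially bounded parameters, and for one decision mode facing many unfitted nuisance modes.

# 7 Proofs

### 7.1 The certificate

**Proof of Proposition 1.** Take $v=U$, and let $i$ satisfy Eq. (3) with $b=b_i$. Scores are nonincreasing. If some decision score ever falls below $\nu_N$, that mode outgrows every nuisance mode exponentially, so $S_D\to1$.

Suppose this never happens. Then all scores are at least $\nu_N$ at all times. Hence $y_i\ge b$ and $\frac d{dt}\log r_i\ge b-y_i$. For $\Phi=c\log(1+r_i)-\Psi_b(y_i)$, we obtain

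$$\dot\Phi\ge c\,s_i(b-y_i)+(1-b/y_i)\,c\,s_iy_i=0 .$$

Thus $c\log(1+r_i)\ge\Phi(0)>0$, and $s_i$ is bounded below. This forces $y_i\to0$, contradicting $y_i\ge b$.

Finally, if $U>\bar U$, some decision mode has $b_i>y_i(0)$, so $U$ is certified. □

### 7.2 Protection-induced lock-in

**Proof of Theorem 4.1.** Rescaling scores, bonuses and time reduces to $c=1$. Put

$$H=1+\frac8\varepsilon,\quad t_0=\frac8\tau,\quad \sigma=\frac{e^{-10t_0}}{16H},\quad t_1=\log\frac1\sigma,\quad t_2=t_1+4\log(2H).$$

Write $s_i=W_i/\sum_jW_j$, where $\dot W_i=(f_i+v_i)W_i$ and $f_i=H+1-\nu_i-y_i$. The instance is as follows.

| Mode | $\nu_i$ | $y_i(0)$ | $W_i(0)$ | $f_i(0)$ |
|---|---|---|---|---|
| nuisance $n_1$ | $H+1$ | $0$ | $1$ | $0$ |
| nuisance $n_2$ | $1$ | $0$ | $e^{-Ht_2}$ | $H$ |
| decision $d_1$ | $H-1$ | $10$ | $1$ | $-8$ |
| decision $d_2$ | $0$ | $H$ | $\sigma$ | $1$ |

Here $\bar U=H-1$, so $\varepsilon\bar U=8$ and $(1-\varepsilon)\bar U<H-2$. Let $A_j(t)=\int_0^ts_{d_j}$.

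*No intervention.* While $A_1\le1/2$, we have $y_{d_1}>6$, so $s_{d_1}\le W_{d_1}\le e^{-4t}$ and $A_1\le1/4$. By continuity these bounds hold forever. On $[t_1,t_2]$, we have $W_{d_2}\ge1$ and the other weights are at most one. Therefore $y_{d_2}(t_2)\le He^{-(t_2-t_1)/4}=1/2$. From then on $f_{d_2}\ge H+1/2$, which proves part 1.

*Early protection.* Suppose a directional intervention keeps $S_D\ge\tau$ on $[0,t_0]$. Put $q=s_{d_2}/s_{d_1}$, and consider the maximal initial interval on which $q<1$ and $A_2<1/(2H)$.

On this interval $f_{d_2}\le1+HA_2\le3/2$. Also $s_{d_1}\ge\tau/2$ up to time $t_0$, so $y_{d_1}\le10e^{-4}<1/4$ after $t_0$. Thus $\frac d{dt}\log q$ is at most $19/2$ before $t_0$ and at most $-1/4$ afterward. It follows that

$$q\le\sigma e^{10t_0-t/4}=\frac{e^{-t/4}}{16H},\qquad A_2\le\int_0^tq\le\frac1{4H}.$$

The interval is therefore $[0,\infty)$. Both decision modes have $f\le2$ forever, and

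$$S_D\le\frac{W_{d_1}+W_{d_2}}{W_{n_2}}\le2\exp\Big(Ht_2+\int_0^tv-(H-2)t\Big). \tag{4}$$

This proves part 2. If $v\ge8$ is constant, then $W_{d_1}\ge1$, while both nuisance weights are at most one on $[0,t_0]$. Hence $S_D\ge1/3\ge\tau$ there, and Eq. (4) proves part 3. □

### 7.3 Formulas as grid networks

We use the following theorem of de Berg & Khosravi (2012). Satisfiability is NP-complete for formulas whose clauses have at most three literals, all positive or all negative, given with a crossing-free drawing of this form. The variables are disjoint segments on a horizontal line. Positive clauses are horizontal segments above the line, and negative clauses are below it. Vertical segments join clauses to their variables.

We may thus assume such a formula, with $n$ variables ordered from left to right and $k$ clauses. On each side, the drawing orders the occurrences of variables. No two clauses on the same side interleave in the pattern $C,C',C,C'$.

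Put $J=4k+4$ and $o_j=(j-1)(J+4)$. The *source* of variable $j$ is the point $(o_j,o_j)$. Draw the positive half of a network as follows.

- The *trunk* of variable $j$ goes up from its source to $(o_j,o_j+J)$, then right to $(o_j+4k,o_j+J)$.
- The $r$-th positive occurrence of variable $j$ is assigned the column $o_j+4r$.
- A clause $C$ with first column $p$ and last column $p'$ has a *bar* from $(p,\beta_C)$ to $(p',\beta_C)$, where $\beta_C=p'+J+1$. In each of its columns, a *leg* goes up from the trunk to the bar. The point $(p',\beta_C)$ is the *test* of $C$.

For the negative half, do the same with $\beta_C=p'+J$, then reflect in the diagonal. Let $V$ be the set of lattice points drawn. The *predecessors* of a point are its left and lower lattice neighbors in $V$.

For $x\in\{0,1\}^n$, define $\chi_x:V\to\{0,1\}$ by giving source $j$ the value $x_j$. Any other point has value $1$ exactly when all its predecessors have value $0$.

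**Lemma 1** (Grid network)**.** *Sources have no predecessors, and tests have no successors. The right and upper neighbors of a source have that source as their only predecessor. Moreover:*

*(a) A test has $\chi_x=1$ exactly when $x$ violates its clause.*

*(b) Suppose the formula is unsatisfiable and $\mathcal E,\mathcal C\subseteq V$ obey these rules:*

- *(R1) A point with a predecessor in $\mathcal E$ is in $\mathcal C$.*
- *(R2) A non-source with all predecessors in $\mathcal C$ is in $\mathcal E$.*
- *(R3) Each source has its right neighbor in $\mathcal C$ or its upper neighbor in $\mathcal E$.*

*Then $\mathcal E$ contains a test.*

**Proof.** Apart from the sources, the two halves lie strictly on opposite sides of the diagonal, so they are not adjacent. Consider either half before reflection.

A bar is higher than every trunk that begins to the left of its last column. If a leg of $C'$ has its column within the span of $C$, non-interleaving puts the last column of $C'$ before that of $C$. Hence $\beta_{C'}<\beta_C$, and the leg stops below the bar. Segments therefore meet only at the intended junctions.

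All vertical segments and all horizontal endpoints lie in columns divisible by four. The heights of horizontal segments, including one-point bars, differ by at least three. So of two adjacent non-source points, one is interior to a segment containing both. The only adjacencies are therefore along the drawn segments, which gives the structural claims.

Call a point even or odd according to its coordinate sum. Along the trunks and legs of variable $j$, before they reach a bar, $\chi_x$ is $x_j$ at even points and $1-x_j$ at odd points. Where a leg merges with an incoming bar, the value is the AND of the two values two steps earlier. Legs meet positive bars at odd points and negative bars at even points. A positive test thus has value $\bigwedge(1-x_j)$, and a negative test has value $\bigwedge x_j$, over the variables of its clause. This proves (a).

For (b), set $x_j=1$ exactly when the right neighbor of source $j$ is in $\mathcal C$. Take a violated clause. If it is negative, the right neighbors of its sources have value $0$ and lie in $\mathcal C$. If it is positive, the upper neighbors of its sources have value $1$ and lie in $\mathcal E$, by (R3). Now induct along the paths from these neighbors to the test. By (R1) and (R2), points of value $0$ lie in $\mathcal C$ and points of value $1$ lie in $\mathcal E$. The test has value $1$. □

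Choose an even integer $\Delta$ exceeding the largest coordinate in $V$ by two or three. Identify each point $(\alpha,\beta)\in V$ with the integer time

$$a=2+\alpha\Delta+\beta(\Delta+1).$$

Reduction modulo $\Delta$ shows that this map is injective. It also shows that, for $a,b\in V$, the point $b$ is the right neighbor of $a$ exactly when $b=a+\Delta$, and the upper neighbor exactly when $b=a+\Delta+1$. Write $a_1<\dots<a_n$ for the sources.

### 7.4 The hard instance

Set

$$Z=\max V+\Delta+2,\qquad T=Z+2,\qquad G=2T-1=2Z+3,\qquad L=\Delta^2+\frac\Delta2-1,$$

$$\delta=\frac1{100G},\qquad \mu=\frac\delta T,\qquad \iota=\frac{\varepsilon\mu}6 .$$

Since $n\le T$, we have $3n\iota\le\delta$. There will be $m=T+|V|+n+2$ modes. Let $\kappa$ be the least integer with $2^\kappa>6mGT^2/\iota^2$, and put $K=\kappa/\iota$. Let $\Gamma=\mu$ for Theorem 5.1 and $\Gamma=G$ for Theorem 5.3.

Each mode is specified by an *initial line* $\lambda_i(t)$ and a *limiting slope* $\varphi_i$. Write $P_a(t)=2at-a^2$.

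| Mode | Class | $\lambda_i(t)$ | $\varphi_i$ |
|---|---|---|---|
| clock $j$, for $0\le j<T$ | $D$ | $(2j+1)t-j(j+1)$ | $2j+1$ |
| gate at each non-test $a\in V$ | $D$ | $P_a(t)-L+3\delta$ | $2a+2\Delta+\frac12$ |
| alarm at each test $a\in V$ | $D$ | $P_a(t)-L+3\delta$ | $G$ |
| rescuer at $a=Z$ | $D$ | $P_a(t)-L+3\delta$ | $3G$ |
| shutter $j$, for $1\le j\le n$ | $N$ | $P_{a_j}(t)+3\delta+(3j-1)\iota$ | $2a_j$ |
| rival | $N$ | $(G+\Gamma)t-2GT$ | $G+\Gamma$ |

With $\omega=cK2^{-KL}$, define the instance by

$$\nu_i=\omega(3G-\varphi_i),\qquad y_i(0)=\omega(\varphi_i-\dot\lambda_i),\qquad s_i(0)\propto2^{K\lambda_i(0)}. \tag{5}$$

All nuisance predictors are fitted. The numbers $KL$ and $K\lambda_i(0)$ are integers of polynomial magnitude, so the instance can be written in polynomial time.

The largest initial decision slope is $G$, and the largest nuisance slope is $G+\Gamma$. Hence $\bar U=\omega\Gamma$. Every decision mode except the rescuer has $\varphi_i\le G$.

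**The certificate equals the trivial bound.** Let $U<\omega\Gamma$. Then $b_i<\omega(\varphi_i-G)$, so only the rescuer can have $b_i>0$. For the rescuer, $b<2G\omega$ and $y(0)=(2G+3)\omega$. Therefore

$$\Psi_b(y(0))=\int_b^{y(0)}\Big(1-\frac b\xi\Big)d\xi\ge\frac{(y(0)-b)^2}{2y(0)}\ge\frac\omega G .$$

Comparing its weight with that of clock $0$ gives

$$c\log(1+r(0))\le c\,2^{K(-Z^2-L+3\delta)}\le\omega2^{-K}<\omega/G.$$

So $U$ is not certified, and $U_\Phi=\bar U$.

**Heights.** From now on, measure time in units of $K\log2/\omega$. Put $Y_i=y_i/\omega$ and $w_i=v_i/\omega$. Equation (2) becomes

$$s_i=\frac{2^{K\ell_i}}{\sum_j2^{K\ell_j}},\qquad \dot\ell_i=\varphi_i-Y_i+w_i,\qquad \dot Y_i=-\Lambda s_iY_i,\qquad \Lambda=2^{KL}\log2,$$

with $\ell_i(0)=\lambda_i(0)$ and $0\le Y_i\le3G$. We call $\ell_i$ the *height* of mode $i$. With $M=\max_i\ell_i$,

$$\frac1{2m}\,2^{K(\ell_i-M+L)}\le\Lambda s_i\le2^{K(\ell_i-M+L)}. \tag{6}$$

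The lemmas below assume only that

$$0\le w_i\le\mu\quad(i\in D),\qquad w_i\le\mu\quad(i\in N). \tag{7}$$

This covers every intervention of strength at most $\omega\mu$. It also covers directional interventions of any size: subtract the common bonus, so that $w_i=0$ on $D$ and $w_i=-v/\omega$ on $N$.

Let $B$ be the maximum of the clock lines. Then $M\ge B$ at all times. The slopes of $B$ lie in $[1,G]$. On $[0,T]$, it interpolates $t^2$ linearly between integers, so $B\ge t^2$ there. For integers $1\le a<T$,

$$B(t)\ge P_a(t)+|t-a|,\quad\text{with equality when }|t-a|\le1. \tag{8}$$

### 7.5 Starvation implements the network

Call gates, alarms and the rescuer *probes*, and index them by their times. Define

$$I_a=[a-5\delta,a+5\delta],\qquad \tilde\lambda_a(t)=\lambda_a(t)+\int_0^tw_a,\qquad R_a(t)=a^2-L+\varphi_a(t-a).$$

Thus $\tilde\lambda_a\le\ell_a$ is the height that the probe would have without learning. On $[0,T]$, Eq. (7) gives

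$$P_a+3\delta\le\tilde\lambda_a+L\le P_a+4\delta. \tag{9}$$

A probe $a$ is *covered* if $M\ge\tilde\lambda_a+L+2\iota$ on $I_a$. It is *exposed* if all other heights are at most $\tilde\lambda_a+L-\iota$ on $[a-\delta,a]$. A probe may be neither. Equations (8) and (9) give three facts.

- If $M\ge B+5\delta$ on $I_a$, then $a$ is covered.
- Any height that is at most $B+\delta$ on $I_a$ satisfies the inequality required for exposure.
- The inequality required for covering always holds on $[0,T]\setminus I_a$.

**Lemma 2** (Learning and starvation)**.** *Let $a$ be a probe.*

*(a) On $[0,a-5\delta]$, we have $\ell_a\le\tilde\lambda_a+\iota<B$. If $a$ is covered, this holds on $[0,T]$, and $Y_a(0)-Y_a(T)\le\iota$.*

*(b) If $\ell_a\ge M-L+\iota$ on $[t-\delta,t]$, then $Y_a(t)\le\delta/T$. If $a$ is exposed, then $Y_a(a)\le\delta/T$ and $\ell_a\ge R_a$ on $[a,T]$.*

*(c) If $a$ is a gate, then $\ell_a\le R_a+1/10$ on $[a-5\delta,T]$.*

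**Proof.** (a) The covering inequality holds throughout the stated interval. As long as $\ell_a\le\tilde\lambda_a+\iota$, Eq. (6) gives $\Lambda s_a\le2^{-\kappa}$. Hence

$$Y_a(0)-Y_a(t)\le3GT2^{-\kappa},\qquad \ell_a-\tilde\lambda_a\le3GT^22^{-\kappa}<\iota.$$

By continuity, these bounds hold on the whole interval. Also $\tilde\lambda_a+\iota\le B-L+5\delta<B$.

(b) By Eq. (6) and $e^{-\xi}\le1/\xi$,

$$Y_a(t)\le3G\exp\Big(-\frac{\delta2^\kappa}{2m}\Big)\le\frac{6Gm}{\delta2^\kappa}\le\frac\delta T .$$

Exposure gives the hypothesis at $t=a$. Moreover $\ell_a(a)\ge R_a(a)+3\delta$, and afterward $\dot\ell_a\ge\varphi_a-\delta/T$.

(c) The function $\ell_a-\int_0^tw_a$ has slope at most $\varphi_a$. By (a), at time $a-5\delta$ it exceeds $R_a$ by at most $5(\varphi_a-2a)\delta+3\delta+\iota$. Adding $\int_0^tw_a\le\delta$ gives at most $10G\delta=1/10$. □

For a gate $a$, the choice of $L$ gives the identity

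$$R_a(t)-t^2=1+\frac\xi2-\xi^2,\qquad \xi=t-a-\Delta. \tag{10}$$

The right side is $1$ at $\xi=0$ and $1/2$ at $\xi=1$. It is at most $-1/2$ at every other integer, and at most $17/16$ everywhere. On a window $I_b$, the function $R_a-B$ differs from its value at $b$ by at most $5G\delta=1/20$.

Call a probe $b$ *clear* if every earlier alarm has height at most $B$ on $I_b$. We regard $Z$ as a non-source without predecessors. This agrees with the timing rule, since $Z\ge a+\Delta+2$ for all $a\in V$.

**Lemma 3** (Propagation)**.** *Let $b$ be a probe.*

*(a) If $b$ is clear, all other heights are at most $B+\delta$ on $I_b$, except possibly those of its predecessors and, when $b=a_j$, shutter $j$.*

*(b) If a predecessor of $b$ is exposed, then $b$ is covered.*

*(c) If $b$ is a clear non-source and all its predecessors are covered, then $b$ is exposed.*

*(d) If $a$ is a source and $a+\Delta+1$ is clear, then $a+\Delta$ is covered or $a+\Delta+1$ is exposed.*

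**Proof.** (a) On $[0,T]$, clocks have height at most $B+\delta$, and the rival has height at most $\delta$. Shutter $j$ has height at most $P_{a_j}+5\delta$. By Eq. (8), this is below $B$ on $I_b$ when $b\ne a_j$. Later probes are below $B$ by Lemma 2(a), and earlier alarms are at most $B$ by assumption. An earlier gate that is not a predecessor has height at most $B-\frac12+\frac1{20}+\frac1{10}$, by Lemma 2(c) and Eq. (10).

(b) By Lemma 2(b) and Eq. (10), the predecessor has height at least $B+\frac12-\frac1{20}$ on $I_b$.

(c) Covered predecessors are below $B$ by Lemma 2(a). Now apply part (a).

(d) The function $g=\ell_a-R_a$ satisfies $\dot g\le\mu\le\delta$. If $g(a+\Delta+\frac12)\ge-\frac34$, then on $I_{a+\Delta}$,

$$\ell_a-B\ge1-\tfrac1{20}-\tfrac34-\delta\ge5\delta,$$

so $a+\Delta$ is covered. Otherwise, on $I_{a+\Delta+1}$,

$$\ell_a-B\le\tfrac12+\tfrac1{20}-\tfrac34+\delta<0 .$$

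Since $a$ is the only predecessor of $a+\Delta+1$, part (a) shows that the latter is exposed. □

Part (d) holds however partially the source learns. It prevents an intervention from using one variable as true in positive clauses and false in negative clauses. The next lemma handles partial learning by alarms.

**Lemma 4** (An alarm starves the rescuer)**.** *Suppose some alarm has height at least $B$ at a time in $[0,Z-1]$. Then $\varphi_i-Y_i(t)\le G$ for every decision mode $i$ and all $t\ge0$.*

**Proof.** Let $t_*$ be the first such time, attained by alarm $a$. Lemma 2(a) gives $t_*>\delta$. On $[0,t_*]$ we have $M\le B+2$. Indeed, alarms and the rescuer are at most $B$, gates are at most $B+\frac{17}{16}+\frac1{10}$, and the other modes are at most $B+5\delta$.

The slope of $\ell_a-B$ is at most $G$. Hence $\ell_a\ge B-G\delta\ge M-3$ on $[t_*-\delta,t_*]$. Since $L\ge4$, Lemma 2(b) gives $Y_a(t_*)\le\delta/T$. Up to time $Z+1$, the slope of $B$ is at most $G-2$. So $\ell_a-B$ grows at rate at least one on $[t_*,Z+1]$, and it is at least $1-5\delta$ on $I_Z$. Thus $Z$ is covered.

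Since $B(T)-P_Z(T)=4$, Lemma 2(a) now gives

$$Y_Z(0)-Y_Z(T)\le\iota,\qquad \ell_Z(T)\le B(T)-L-1 .$$

After $T$, the slope of $B$ is $G$. As long as $Y_Z(0)-Y_Z\le1/2$, we have $\dot\ell_Z\le2Z+1=G-2$. Equation (6) then gives $\Lambda s_Z\le2^{-K(1+2(t-T))}$. Integrating bounds the further decrease of $Y_Z$ by $3G2^{-K}\le\iota$.

The total decrease is thus at most $2\iota<1/2$, and by continuity the bound holds forever. Hence $\varphi_Z-Y_Z\le2Z+1/2<G$. Every other decision mode has $\varphi_i\le G$. □

### 7.6 Completing the reduction

**Satisfiable formulas.** Let $x$ be a satisfying assignment. We define a directional intervention through $u(t)=\int_0^tv/\omega$. On $[a_j-2,a_j-1]$, let $u$ move linearly to the value $3(j-1+x_j)\iota$. Keep it constant elsewhere. These values are nondecreasing, with increments at most $6\iota$. The intervention is therefore nonnegative, piecewise constant and eventually zero. Its strength is at most

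$$6\iota\omega=\varepsilon\mu\omega\le\varepsilon\bar U.$$

Subtract the common bonus, so that $\tilde\lambda_a=\lambda_a$ for all probes. On $I_{a_j}$, shutter $j$ has height

$$\lambda_{a_j}+L+(2-3x_j)\iota. \tag{11}$$

We show, in increasing order of $b\in V$, that $b$ is exposed if $\chi_x(b)=1$ and covered if $\chi_x(b)=0$. Every earlier test has value $0$ by Lemma 1(a), so it is covered by induction. Thus $b$ is clear, by Lemma 2(a). For a source, the claim follows from Eq. (11) and Lemma 3(a). For any other point, it follows from Lemma 3(b) and (c).

All alarms are therefore covered. So $Z$ is clear, and it is exposed by Lemma 3(c). After time $Z$, the rescuer's slope is at least $3G-1$, while all nuisance slopes are at most $2G$. Hence $S_D\to1$.

**Unsatisfiable formulas.** Take any drifts satisfying Eq. (7), and suppose no alarm reaches $B$ by time $Z-1$. Then every point of $V$ is clear. By Lemma 3, the exposed and covered points obey (R1)–(R3). Lemma 1(b) gives an exposed test $a$. Since $G\ge2a+2\Delta+1/2$, Lemma 2(b) yields

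$$\ell_a(a+\Delta)\ge a^2-L+G\Delta\ge(a+\Delta)^2+1>B(a+\Delta).$$

This is a contradiction, because $a+\Delta\le Z-2$. Lemma 4 therefore applies. For every $i\in D$ and almost every $t$,

$$\frac d{dt}(\ell_{\rm rival}-\ell_i)\ge\Gamma+w_{\rm rival}-w_i. \tag{12}$$

**Proof of Theorem 5.1.** Take $\Gamma=\mu$. Part 1 was proved above. An intervention of strength $U<U_\Phi=\omega\mu$ satisfies Eq. (7). If the formula is unsatisfiable, the right side of Eq. (12) is at least $\mu-U/\omega>0$. Hence $S_D\to0$. □

**Proof of Corollary 5.2.** By Theorem 5.1 and Proposition 1, satisfiable formulas give $U^\star\le U^\star_{\rm dir}\le\varepsilon\bar U$. Unsatisfiable formulas give $U^\star=U^\star_{\rm dir}=\bar U$. The rational number $\bar U=U_\Phi$ is known from the instance.

Testing recovery at strength $\bar U/2$ therefore decides satisfiability. For part 1, take $C$ to be a positive integer and $\varepsilon=m^{-2C}/2$. This is allowed because $m$ does not depend on $\varepsilon$, and an $m^C$-approximation then separates the two cases. An algorithm violating part 2 would, for a small enough fixed $\varepsilon$ in the reduction, output less than $\bar U$ exactly on the satisfiable instances. □

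**Proof of Theorem 5.3.** Decrease $\varepsilon$ so that $1/\varepsilon$ is an integer. Take $\Gamma=G$ and $c=2^{KL}/(3GK)$, so that $\omega=1/(3G)$. Equation (5) places all costs and initial scores in $[0,1]$, and $U_\Phi=\bar U=1/3$. Satisfiable formulas give case 1.

For an unsatisfiable formula, every directional intervention satisfies Eq. (7) after the common bonus is subtracted. Integrating Eq. (12) gives, for each $i\in D$,

$$\ell_{\rm rival}(t)-\ell_i(t)\ge\ell_{\rm rival}(0)-\ell_i(0)+3G\Big(\frac t3-\int_0^tv\Big).$$

The long-run average of $v$ does not depend on the time unit. If its upper limit is below $1/3$, the right side tends to infinity, and $S_D\to0$. □
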